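# What the folded site frequency spectrum determines about the Lambda measure

Claude

*Autonomous unpublished manuscript*

## Abstract

When ancestral and derived alleles cannot be told apart, only the folded site frequency spectrum (SFS) is observed. We ask whether its expectation, known for every sample size, determines the measure Λ of a multiple-merger coalescent with constant population size. It does not: the Beta(4,1) and Beta(3,2/3) coalescents have identical expected folded spectra. For any Λ, the expected folded spectrum of $m$ individuals imposes exactly $\lfloor m/2\rfloor$ linear constraints on the $m-1$ merger rates. For the Beta$(2-\alpha,\alpha)$-coalescents with $1\le\alpha<2$, we prove that larger samples add no constraint near the true rates. For these coalescents we also find a sharp threshold at merger size $1/2$. If $c>1/2$, a small multiple of any smooth perturbation of Λ on $(c,1]$ that vanishes near 1 can be hidden by a correction on $[0,c]$. In contrast, the expected folded spectra and the restriction of Λ to $(1/2,1]$ together determine Λ.

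## 1 Introduction

The Λ-coalescents [Pitman, 1999, Sagitov, 1999] model genealogies in which many lineages can merge at once. Their law is specified by a finite measure Λ on $[0,1]$, which is often inferred from the SFS. Miró Pina, Joly and Siri-Jégousse [2023] proposed a non-parametric estimator, in which weighted spectra are averaged over independent SNP matrices and the merger rates are then obtained from a linear system. Their method requires polarized data. Polarization is not always available, and coalescent models are also fitted to folded spectra, for instance in Atlantic cod [Birkner et al., 2013].

This article asks whether polarization is a requirement of that particular method or of the problem. In their Remark 8.1, Miró Pina et al. consider a second linear system, built from expected total branch lengths, and set it aside because errors accumulate. That system needs no polarization, and its coefficients carry the same information as the expected folded SFS. We show that it is singular, and that for the usual Beta-coalescents it remains so when infinitely many equations are added.

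The closest earlier work is that of Spence et al. [2016]. They proved that the expected unfolded SFS of three individuals identifies Λ within the Dirac family, and within the Beta$(2-\alpha,\alpha)$ family with $1\le\alpha<2$. Koskela et al. [2018] observed that a sample of size $m$ depends only on the first $m-2$ moments of Λ. That obstruction disappears when all sample sizes are considered. Der and Plotkin [2014] found two measures with the same equilibrium law in a two-allele model with recurrent mutation, at one particular mutation rate. For Kingman's coalescent with varying population size, the expected SFS does not determine the history [Myers et al., 2008]. It does so within suitable piecewise-defined classes, where folding only increases the sample size needed [Bhaskar and Song, 2014]. We know of no earlier example of two Λ-coalescents with the same expected folded spectrum at every sample size.

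Counting equations does not settle the question, since half of the moments of a measure on $[0,1]$, say the even ones, can determine it. We instead turn the problem into a convolution equation with a reflection. We use the representation of the Λ-Wright–Fisher generator due to Griffiths [2014], a generating function of Hénard [2015], and a theorem of Hawkes [1977] on log-convex potential densities.

**Summary of the method**

1. Encode the folded spectra by a random variable $W$, and Λ by an independent random variable $Z$. They correspond to each other exactly when $|2WZ-1|$ is uniform (Theorem 2.1).
2. Under a log-convexity condition on the density of $W$, obtain a maximum principle for multiplication by $W$. It gives uniqueness at the threshold $1/2$, and above the threshold it gives a contraction whose fixed points are undetectable perturbations (Theorem 2.2).
3. Verify the condition for Beta$(2-\alpha,\alpha)$-coalescents with $1\le\alpha<2$ (Theorem 2.3).

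## 2 Results

The main symbols are collected in Table 1.

| Symbol | Meaning |
|---|---|
| $r_{m,j}$ | total rate of mergers of $j$ lineages among $m$ |
| $\tau_{m,i}$ | expected number of mutations carried by $i$ of $m$ individuals |
| $\ell_m$, $D_m$ | expected total length and expected depth of the tree |
| $\mu_\Lambda$, $\sigma_\Lambda$ | measures encoding the unfolded and folded spectra |
| $\mathcal F(\Lambda)$ | measures with the same expected folded spectra as Λ |
| $U(t)$ | density of $W$ evaluated at $e^{-t}$ |

Table 1: Notation.

### 2.1 The equations carried by the folded spectrum

Among $m$ lineages, mergers of $j$ lineages occur at total rate

$$r_{m,j}=\binom mj\int y^{j-2}(1-y)^{m-j}\Lambda(dy),\qquad 2\le j\le m .$$

Mutations follow the infinite sites model with rate 1. The expected folded SFS is the vector $(\tau_{m,i}+\tau_{m,m-i})_i$. The expected total length $\ell_m=\sum_i\tau_{m,i}$ is determined by $\ell_1=0$ and the first-jump recursion

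$$\sum_{j=2}^m r_{m,j}(\ell_m-\ell_{m-j+1})=m. \tag{1}$$

Since $\ell_2=2/\Lambda[0,1]$, the total mass is identified. From now on Λ is a probability measure.

The number $e_{m,i}=\tau_{m,i}/\binom mi$ is the expected time during which $\{1,\dots,i\}$ is a block of the coalescent of $m$ individuals. Consistency gives $e_{m,i}=e_{m+1,i}+e_{m+1,i+1}$, and $e_{2,1}=1$. By Hausdorff's moment theorem there is a unique probability measure $\mu_\Lambda$ on $[0,1]$ such that

$$\tau_{m,i}=\binom mi\int x^{i-1}(1-x)^{m-i-1}\mu_\Lambda(dx),\qquad 1\le i<m .$$

In particular,

$$\int x^{k-1}\mu_\Lambda(dx)=e_{k+1,k}=D_{k+1}-D_k. \tag{2}$$

Symmetry on $[0,1]$ always refers to $x\mapsto1-x$. Let $\sigma_\Lambda$ be the average of $\mu_\Lambda$ and its reflection. The expected folded SFS of size $m$ is equivalent to the moments of $\sigma_\Lambda$ up to order $m-2$. It is also equivalent to $(\ell_2,\dots,\ell_m)$, because $\ell_{k+1}-\ell_k=2\int x^{k-1}\sigma_\Lambda(dx)$. Our object of study is therefore

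$$\mathcal F(\Lambda)=\{\Lambda':\sigma_{\Lambda'}=\sigma_\Lambda\}.$$

Given a symmetric probability measure σ, take independent random variables $W\sim2x\,\sigma(dx)$, $Y\sim\Lambda$ and $S\sim2(1-s)\,ds$ on $[0,1]$. Put $Z=1-YS$.

**Theorem 2.1.** *Let Λ be any probability measure on $[0,1]$ and let $m\ge2$. The moments of $\sigma_\Lambda$ and σ agree up to order $m-2$ if and only if*

$$\mathbb E[h(WZ)]=\int_0^1h(u)\,du\quad\text{for all symmetric polynomials $h$ of degree at most } m-2. \tag{3}$$

*For fixed σ, this is a linear system of rank $\lfloor m/2\rfloor$ in $(r_{m,j})_{2\le j\le m}$. Moreover, $\sigma_\Lambda=\sigma$ if and only if $|2WZ-1|$ is uniform on $[0,1]$.*

The proof is in Appendix A. It shows that (3) is a rewriting of the equations (1) at sizes $2,\dots,m$. The system based on total lengths is thus singular for every $m\ge3$, even with exact coefficients. By comparison, the expected unfolded SFS of size $m$ determines all $m-1$ rates (Remark A.1).

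### 2.2 Using all sample sizes

We call a symmetric probability measure σ *regular* if it has a density $f$ such that $U(t)=2e^{-t}f(e^{-t})$ is positive, smooth and log-convex on $(0,\infty)$, with $U(0+)=\infty$ and

$$|U^{(j)}(t)|\le C_j(1+t^{-j})\,U(t),\qquad j\ge0 . \tag{4}$$

**Theorem 2.2.** *Suppose that $\sigma_\Lambda$ is regular and that, for every $c<1$, Λ dominates a positive multiple of Lebesgue measure on $(0,c]$.*

*(a) For every $m\ge3$, the rate vectors $(r'_{m,j})_j$ of the measures $\Lambda'\in\mathcal F(\Lambda)$ cover a neighbourhood of $(r_{m,j})_j$ in the solution space of (3) with $\sigma=\sigma_\Lambda$. This space has dimension $\lfloor (m-1)/2\rfloor$.*

*(b) Let $1/2<c<1$, let $\varphi\in C^\infty[0,1]$ vanish near 1, and let $\vartheta\ge0$. For all small enough $\varepsilon>0$, some $\Lambda'\in\mathcal F(\Lambda)$ coincides on $(c,1]$ with $\Lambda+\varepsilon(\varphi(y)\,dy+\vartheta\delta_1)$.*

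*(c) If $\Lambda'\in\mathcal F(\Lambda)$ coincides with Λ on $(1/2,1]$, then $\Lambda'=\Lambda$.*

**Theorem 2.3.** *For every $1\le\alpha<2$, the measure $\Lambda=\mathrm{Beta}(2-\alpha,\alpha)$ satisfies the assumptions of Theorem 2.2.*

These theorems are proved in Appendices B and C. The case $\alpha=1$ is the Bolthausen–Sznitman coalescent.

Part (a) says that, locally, arbitrarily large samples reveal nothing about the rates among $m$ lineages beyond what $m$ individuals reveal. For example, the triple merger rate $r_{3,3}$, which is the mean of Λ, is not determined. Part (b) shows that the convex set $\mathcal F(\Lambda)$ has infinite dimension. It also shows that the expected folded spectra cannot exclude events in which the whole population coalesces at once. Part (c) places no further assumption on Λ′, and it shows that (b) fails at $c=1/2$.

## 3 An explicit example

Non-identifiability already occurs inside the two-parameter Beta family. Here $\mathrm{Beta}(a,b)$ has density proportional to $y^{a-1}(1-y)^{b-1}$.

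**Proposition 3.1.** *For $2/3\le b\le2$, the probability measures*

$$\mathrm{Beta}(3,b)\qquad\text{and}\qquad(2-b)\,\mathrm{Beta}(3,1)+(b-1)\,\mathrm{Beta}(3,2)$$

*both have $\sigma_\Lambda=(b\,dx+\delta_0+\delta_1)/(b+2)$. For $b=2/3$ the second measure is $\mathrm{Beta}(4,1)$.*

The proof is in Appendix A. For both $\mathrm{Beta}(3,2/3)$ and $\mathrm{Beta}(4,1)$ we obtain, at every sample size,

$$\tau_{m,i}+\tau_{m,m-i}=\frac12\Big(\frac1i+\frac1{m-i}\Big)+\frac{3m}4\big(\mathbf 1_{i=1}+\mathbf 1_{i=m-1}\big).$$

Table 2 allows a check by hand, using (1) with $\ell_2=2$ and $\ell_3=3$.

| Λ | $(r_{4,2},r_{4,3},r_{4,4})$ | $(\tau_{3,1},\tau_{3,2})$ | $\ell_4$ |
|---|---|---|---|
| Beta(4,1) | $(6,8,10)/15$ | $(18/7,\,3/7)$ | $47/12$ |
| Beta(3,2/3) | $(30,36,54)/77$ | $(13/5,\,2/5)$ | $47/12$ |

Table 2: The rates and the unfolded spectra differ, while the total lengths agree.

## 4 Discussion

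The folded SFS, averaged over many independent SNP matrices, has the same limit for all members of $\mathcal F(\Lambda)$. So does any statistic that sums over sites a function invariant under exchanging the two alleles, including folded versions of the weighted SFS. A non-parametric method that relies on such limits therefore cannot dispense with polarization.

Folded spectra can still distinguish Kingman's coalescent from every other Λ-coalescent. Indeed, (1) gives

$$\ell_4=3+\frac{4-4\mathbb EY+\mathbb EY^2}{6-8\mathbb EY+3\mathbb EY^2},$$

which equals $11/3$ only when $4\mathbb EY=3\mathbb EY^2$, that is, when $\Lambda=\delta_0$. Some assumption on Λ is thus needed in Theorem 2.2.

Our results concern expectations, and they do not rule out identification from linkage between unpolarized sites. Parts (a) and (b) of Theorem 2.2 are local and give no numerical value for the diameter of $\mathcal F(\Lambda)$. We also do not know whether part (c) holds for every Λ.

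## Appendix A: Proofs of Theorem 2.1 and Proposition 3.1

For a polynomial $F$ set

$$\mathcal AF(x)=\int\frac{xF(x+y(1-x))+(1-x)F(x-xy)-F(x)}{y^2}\,\Lambda(dy),$$

with the integrand extended to $y=0$ by continuity. The binomial theorem gives

$$\mathcal Ax^k=\sum_{j=2}^kr_{k,j}(x^{k-j+1}-x^k),$$

and the same holds with $1-x$ in place of $x$. As in Griffiths [2014], Taylor's formula with integral remainder gives

$$\mathcal AF(x)=\frac{x(1-x)}2\,\mathbb E\big[(1-x)F''(1-(1-x)Z)+xF''(xZ)\big]. \tag{5}$$

*Proof of Theorem 2.1.* Let $F_k=1-x^k-(1-x)^k$ and $\ell^\sigma_k=\int\frac{F_k(x)}{x(1-x)}\,\sigma(dx)$, where the quotient is read as a polynomial. For $\sigma=\sigma_\Lambda$ this number is $\ell_k$. Divide (5) by $x(1-x)$ and integrate against σ. By symmetry of $F_k$ and σ,

$$\sum_jr_{k,j}(\ell_k^\sigma-\ell^\sigma_{k-j+1})=-\tfrac12\mathbb E[F_k''(WZ)]=\binom k2\mathbb E\big[(WZ)^{k-2}+(1-WZ)^{k-2}\big].$$

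The moments of σ and $\sigma_\Lambda$ agree up to order $m-2$ if and only if $\ell_k^\sigma=\ell_k$ for $k\le m$. This holds if and only if $\ell^\sigma$ solves (1) at sizes $2,\dots,m$. By the last display, that is condition (3) for the polynomials $u^{k-2}+(1-u)^{k-2}$, $2\le k\le m$. They span the symmetric polynomials of degree at most $m-2$, a space of dimension $\lfloor m/2\rfloor$.

The rates $r_{m,j}$ are the Λ-integrals of a basis of the polynomials of degree at most $m-2$. The left side of (3) is the Λ-integral of $y\mapsto\mathbb E[h(W(1-yS))]$, a polynomial of the same degree as $h$. This gives the rank.

Finally, (3) holds for all $m$ exactly when $|2WZ-1|$ has the even moments of the uniform law, and these determine a law on $[0,1]$. □

**Remark A.1.** The depths satisfy $\sum_jr_{k,j}(D_k-D_{k-j+1})=1$, and by (2), $D_k=\int\frac{x-x^k}{x(1-x)}\,\mu_\Lambda(dx)$. The same computation gives

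$$1=\binom k2\int\mathbb E\big[(1-x)(1-(1-x)Z)^{k-2}+x(xZ)^{k-2}\big]\mu_\Lambda(dx).$$

The integrand has degree at most $k-2$ in $x$, and the coefficient of $\mathbb EZ^{k-2}$ in the integral is $e_{k+1,k}+(-1)^ke_{k+1,1}$. For $k\ge2$ we have $e_{k+1,1}>e_{k+1,k}$, because $\{k+1\}$ is a block whenever $\{1,\dots,k\}$ is one, and also before the first merger. The unfolded spectrum of size $m$ therefore determines $\mathbb EZ,\dots,\mathbb EZ^{m-2}$ recursively, and hence the rates.

*Proof of Proposition 3.1.* The second measure has density $y^2[3(2-b)+12(b-1)(1-y)]$. This is nonnegative in the stated range and equals $4y^3$ for $b=2/3$. For the stated σ,

$$\mathbb EW^n=\frac{2(n+b+2)}{(b+2)(n+2)}.$$

Under $\mathrm{Beta}(3,b)$, the density of $Z$ is $2\int(y-1+z)_+y^{-2}\Lambda(dy)=(b+2)z^{b+1}$. Thus $\mathbb E(WZ)^n=2/(n+2)$, and $WZ$ has density $2u$.

Under the second measure, linearity gives $\mathbb EZ^n=\frac{(b+2)n+12}{(n+3)(n+4)}$. With $\gamma=(b-1)(b-2)/(b+2)$ we get

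$$\mathbb E(WZ)^n=\frac2{n+2}+\frac{2\gamma n}{(n+2)(n+3)(n+4)} .$$

So $WZ$ has density $2u+2\gamma u(1-u)(2u-1)$. Both densities satisfy $p(u)+p(1-u)=2$, and Theorem 2.1 applies. □

## Appendix B: Proof of Theorem 2.2

We first rewrite the problem as a convolution equation. We then prove a regularity lemma and a maximum principle, and use them to construct the perturbations.

Throughout, $\sigma=\sigma_\Lambda$, the symbol $*$ denotes convolution of functions supported on $[0,\infty)$, and a hat denotes the Laplace transform. Since $U$ is log-convex with integral 2, it decreases strictly to 0.

In the variable $t=-\log u$, the reflection $u\mapsto1-u$ becomes the decreasing involution $t^*=-\log(1-e^{-t})$, which fixes $\log2$. We call $P$ *antisymmetric* if $P(t^*)=-P(t)$. Symmetry of σ gives

$$U(t^*)=(e^t-1)\,U(t). \tag{6}$$

For a finite signed measure ρ on $[0,1]$ define

$$\kappa_\rho(z)=2\int_{(0,1]}(y-1+z)_+\,y^{-2}\rho(dy),\qquad K_\rho(t)=\kappa_\rho(e^{-t}),\qquad P_\rho=\rho\{0\}\,U+U*K_\rho .$$

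Both $K_\rho$ and $P_\rho$ are continuous on $(0,\infty)$ and locally integrable on $[0,\infty)$. If $Y\sim\rho$, then $Z$ has law $\rho\{0\}\delta_1+\kappa_\rho(z)\,dz$, and $WZ$ has density $p_\rho(u)=P_\rho(-\log u)$. By linearity, $\int p_\rho=\rho[0,1]$ for every ρ. Theorem 2.1 therefore shows that, whenever $\Lambda+\rho\ge0$,

$$\Lambda+\rho\in\mathcal F(\Lambda)\iff P_\rho\text{ is antisymmetric}. \tag{7}$$

Also, $P_\rho=0$ forces all moments of ρ to vanish, by the degree argument of Appendix A, so that $\rho=0$.

We use two published results.

* If $U$ is positive, nonincreasing, log-convex and locally integrable, then $1/\hat U$ is a Bernstein function [Hawkes, 1977; Schilling et al., 2012, Chapter 11].
* Call a smooth function on $\mathbb R$ a symbol of order $r$ if its $j$-th derivative is $O((1+|\xi|)^{r-j})$ for every $j$. Its inverse Fourier transform is smooth away from 0, with $j$-th derivative $O(|t|^{-1-r-j})$ whenever $1+r+j>0$ [Stein, 1993, Chapter VI, §4].

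The drift of $1/\hat U$ is $1/U(0+)=0$. Hence

$$1/\hat U(s)=\tfrac12+\int(1-e^{-sx})\,\Pi(dx)$$

for a Lévy measure Π. The nonincreasing function $L(t)=\frac12+\Pi(t,\infty)$ then satisfies $L*U=1$.

**Lemma B.1.** *The function $L$ is smooth on $(0,\infty)$. Suppose that $Q\in C^\infty(0,\infty)$ vanishes for large $t$ and that $|Q^{(j)}(t)|\le C_jt^{1-j}U(t)$ for all $j\ge0$. Then the distribution $(L*Q)'$ on $\mathbb R$ is a locally integrable function. It is smooth on $(0,\infty)$, and for $j\ge1$ its $j$-th derivative is $O(t^{-j})$ as $t\to0$.*

*Proof.* Take $s=1+i\xi$ and put $I(t)=\int_0^tU$, so that $I(t)\ge tU(t)$. We claim that if $|F^{(j)}|\le C_j(1+t^{-j})U$ for all $j$, then

$$|\hat F^{(j)}(s)|\le C_j'\,|s|^{-j}I(1/|s|). \tag{8}$$

Split $\int t^jF(t)e^{-st}dt$ with a smooth cutoff at scale $1/|s|$. The part supported on $t\le2/|s|$ is $O(|s|^{-j}I(1/|s|))$. In the part supported on $t\ge1/|s|$, integrate by parts $j+2$ times. The result is at most

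$$C|s|^{-j-2}\int_{1/|s|}^\infty(t^{-2}+t^j)U(t)e^{-t}dt\le C'|s|^{-j-1}U(1/|s|),$$

which proves (8).

Next, $|1-e^{-sx}|\le2\min(1,|s|x)\le4(1-e^{-|s|x})$, so

$$|1/\hat U(s)|\le4/\hat U(|s|)\le4e/I(1/|s|).$$

Together with (8) for $F=U$, this yields $|(1/\hat U)^{(j)}(s)|\le C_j|s|^{-j}/I(1/|s|)$. Since $|s|I(1/|s|)\ge U(1)$, the function $\hat L=1/(s\hat U)$ is a symbol of order 0 in ξ. Thus $L$ is smooth.

Finally, apply (8) to $F=Q/t$, for which $\hat Q=-\hat F'$. The transform $\hat Q/\hat U$ of $(L*Q)'$ is then a symbol of order $-1$. In particular it is square integrable in ξ, and the remaining claims follow. □

For $t>a>0$ define the positive operator

$$H_aP(t)=\int_a^tU(t-r)\int_0^a|L'(r-s)|\,P(s)\,ds\,dr .$$

The next lemma is the maximum principle. It is a form of the first-passage decomposition of a subordinator.

**Lemma B.2.** *Let $P$ be continuous on $(0,\infty)$ and locally integrable on $[0,\infty)$. If $L*P$ is constant on $[a,\infty)$, then $P=H_aP$ on $(a,\infty)$. In particular $H_aU=U$ there.*

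*Proof.* Let $P_+=P\mathbf 1_{(a,\infty)}$. The function $L*P_+$ is continuous and vanishes on $[0,a]$. For $t>a$ it equals a constant minus $\int_0^aL(t-s)P(s)\,ds$, so its derivative there is

$$R(t)=\int_0^a|L'(t-s)|P(s)\,ds.$$

Set $R=0$ on $[0,a]$. Then $\int|R|\le(L*|P|)(a)<\infty$ and $L*P_+=1*R$. Convolving with $U$ and differentiating gives $P_+=U*R$. □

*Proof of Theorem 2.2(c).* Let $\rho=\Lambda'-\Lambda$, $P=P_\rho$ and $a=\log2$. As ρ is carried by $[0,1/2]$, the function $K_\rho$ vanishes on $[a,\infty)$. Thus $L*P=\rho\{0\}+1*K_\rho$ is constant there, and $|P(t)|\le CU(t-a)\to0$ as $t\to\infty$. By (7), $P(0+)=0$ and $P(a)=0$.

If $P\ne0$, then $|P|/U$ attains a positive maximum $M$ over $(0,a]$ at some $t_0<a$. Lemma B.2 gives

$$MU(t_0)=|P(t_0^*)|\le M\,H_aU(t_0^*)=MU(t_0^*)<MU(t_0),$$

a contradiction. Hence $P=0$ and $\rho=0$. □

We turn to the construction. Write $\|P\|=\sup|P|/U$. Fix $\log2<a<b$ and a smooth function $\eta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,a]$ and to 0 on $[b,\infty)$.

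**Proposition B.3.** *Let $P_0$ be smooth and antisymmetric, with compact support in $(a^*,a)$. Let $K_0$ be smooth and vanish on $(0,a]$, with $K_0^{(j)}=O(e^{-t})$ for all $j\ge0$. There is a locally integrable function $K$, smooth on $(0,\infty)$, such that:*

1. *$K=K_0$ on $[b,\infty)$, and $K^{(j)}(t)=O(t^{-j})$ as $t\to0$ for $j=1,2$;*
2. *$P=U*K$ is antisymmetric and equals $P_0$ on $[a^*,a]$;*
3. *if $K_0=0$, then $|P|\le\|P_0\|\,U$ on $[a,\infty)$.*

*Proof. Step 1: a fixed point.* Let $Q$ have finite norm and vanish on $[a',\infty)$ for some $a'<a$. Set $\mathcal EQ(t)=0$ for $t\le a$, and

$$\mathcal EQ(t)=\int_a^tU(t-r)(1-\eta(r))\int_0^a|L'(r-s)|\,Q(s)\,ds\,dr,\qquad t>a .$$

This function is smooth, being the convolution of $U$ with a smooth function that vanishes on $(-\infty,a]$. By Lemma B.2, $\|\mathcal EQ\|\le\|Q\|$.

The function $e^tU(t)=2f(e^{-t})$ is log-convex, and it tends to infinity as $t\to\infty$ because $f(0+)=f(1-)=\infty$. Its logarithmic derivative is therefore eventually bounded below by a positive constant. Consequently, for $t\ge a$,

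$$|(U*K_0)^{(j)}(t)|\le C_je^{-t}\int_0^te^sU(s)\,ds\le C_j'\,U(t). \tag{9}$$

On the Banach space of measurable functions $q$ with finite norm that vanish on $[a^*,\infty)$, consider the equation

$$q(t)=-\Psi(t^*),\qquad\Psi=\mathcal E(P_0+q)+U*K_0 . \tag{10}$$

By (6), $U(t^*)\le\omega U(t)$ for $t\le a^*$, where $\omega=1/(e^a-1)$. Since $a>\log2$, we have $\omega<1$. The right side of (10) is thus a contraction in $q$, and a solution exists. Both Ψ and $q$ are smooth on $(0,\infty)$.

*Step 2: behaviour at 0.* Put $Q=P_0+q$ and $\Gamma=L*Q$. In the sense of distributions, $U*\Gamma'=Q$ and $\mathcal EQ=-U*((1-\eta)\Gamma')$. Hence

$$Q+\mathcal EQ=U*(\eta\Gamma'). \tag{11}$$

For $t>b+1$ this reads

$$\mathcal EQ(t)=-\int_0^b\Gamma(r)\,\partial_r[\eta(r)U(t-r)]\,dr.$$

By (4), this function and all its derivatives are $O(U(t-b))=O(U(t))$ as $t\to\infty$. With (9), we obtain $|\Psi^{(j)}|\le C_jU$ for all $j$.

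The $j$-th derivative of $t\mapsto t^*$ is $O(t^{-j})$ at 0 for $j\ge1$. So (10) and (6) give

$$|q^{(j)}(t)|\le C_jt^{-j}U(t^*)\le C_j't^{1-j}U(t).$$

Lemma B.1 therefore applies to $Q$.

*Step 3: conclusion.* The function $K=\eta\Gamma'+K_0$ has property 1. By (11), $U*K=P_0+q+\Psi$. By (10), $q+\Psi$ is antisymmetric and vanishes on $[a^*,a]$, which gives property 2.

If $K_0=0$, then $\|\Psi\|\le\max(\|P_0\|,\|q\|)$, because $P_0$ and $q$ have disjoint supports. Since also $\|q\|\le\omega\|\Psi\|$, we get $\|\Psi\|\le\|P_0\|$, which is property 3. □

Suppose now that $K_0(t)=2\vartheta e^{-t}$ for large $t$, with $\vartheta\ge0$. Put $\kappa(z)=K(-\log z)$ and

$$\rho(dy)=\tfrac12y^2\kappa''(1-y)\,dy+\vartheta\delta_1(dy). \tag{12}$$

By property 1, the density in (12) is bounded and vanishes near 1. As $\kappa(z)=2\vartheta z$ near 0, Taylor's formula gives $\kappa_\rho=\kappa$, so $P_\rho=P$. By (7) and the lower bound on Λ, we have $\Lambda+\varepsilon\rho\in\mathcal F(\Lambda)$ for small $\varepsilon>0$.

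*Proof of Theorem 2.2(b).* Let $\rho_0=\varphi\,dy+\vartheta\delta_1$. Take $b=-\log(1-c)$, any $a\in(\log2,b)$, $P_0=0$ and $K_0=(1-\eta)K_{\rho_0}$. Then $\kappa=\kappa_{\rho_0}$ on $(0,1-c]$, so the measure (12) equals $\rho_0$ on $(c,1]$. □

*Proof of Theorem 2.2(a).* Let $\mathcal I$ be the vector space of signed measures ρ that have a bounded density vanishing near 1 and for which $P_\rho$ is antisymmetric. Put $d=\lfloor(m-1)/2\rfloor$, and let $\mathbf m(p)\in\mathbb R^d$ list the integrals $\int(2u-1)^np(u)\,du$ for odd $n\le m-2$.

Take $p_0\in C_c^\infty(0,1)$ with $p_0(1-u)=-p_0(u)$. Apply Proposition B.3 with $P_0(t)=p_0(e^{-t})$, $K_0=0$ and $a$ large. It produces $\rho\in\mathcal I$ with

$$\int_0^1|p_\rho-p_0|\le2\|P_0\|\,\mathbb P(W\le e^{-a}),$$

and the right side tends to 0 as $a\to\infty$. The vectors $\mathbf m(p_0)$ fill $\mathbb R^d$, since an odd polynomial in $2u-1$ that is orthogonal to every such $p_0$ is zero. The linear subspace $\{\mathbf m(p_\rho):\rho\in\mathcal I\}$ is therefore dense in $\mathbb R^d$, and so equal to it.

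The vector $\mathbf m(p_\rho)$ is a linear function of the rates $(r_{m,j})_j$ of ρ. Hence $\mathcal I$ contains $d$ measures with linearly independent rate vectors. Adding any sufficiently small linear combination of them to Λ gives a member of $\mathcal F(\Lambda)$. The solution space of (3) has dimension $m-1-\lfloor m/2\rfloor=d$, which concludes the proof. □

## Appendix C: Proof of Theorem 2.3

The Beta density is bounded below on $(0,c]$ for every $c<1$, so only regularity needs proof. We express $\sigma_\Lambda$ through an auxiliary function $V$, show that $V$ is log-convex on a logarithmic scale, and transfer this property to $U$. The first step is an inversion of Hénard's generating function. For $\alpha=1$, an integral formula for the spectrum is in Kersting et al. [2021].

Put $\beta=\alpha-1\in[0,1)$ and $v=x/(1-x)$. A dot denotes the derivative with respect to the logarithm of the argument, and $(z)_n$ is the rising factorial. Let

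$$G(\lambda)=\frac{\beta(\lambda-1)}{\lambda(\lambda^\beta-1)},$$

read as $(\lambda-1)/(\lambda\log\lambda)$ when $\beta=0$. Note that $G(1/\lambda)=\lambda^{1+\beta}G(\lambda)$. Hénard [2015, Proposition 2.6, (2.14) and (3.2)] proved that

$$\sum_{k\ge1}\frac{(2+\beta)_{k-1}}{(k-1)!}(D_{k+1}-D_k)\,t^{k-1}=G(1-t),\qquad|t|<1 .$$

By (2), this says that for λ near 1,

$$\int(1-x+\lambda x)^{-2-\beta}\mu_\Lambda(dx)=G(\lambda). \tag{13}$$

A transform of this form, with any negative exponent, determines a finite measure on $[0,1]$, because its derivatives at $\lambda=1$ give the moments.

For $\beta>0$ define

$$T(u)=\frac{\sin\pi\beta}\pi\,\frac{(1+u)u^\beta}{1-2u^\beta\cos\pi\beta+u^{2\beta}},\qquad V(v)=\beta^2\Big(1+\int_0^1(1-w)^{\beta-1}T(vw)\frac{dw}w\Big).$$

For $\beta=0$ define $V(v)=\frac1\pi\int_0^1v^\gamma\sin(\pi\gamma)\,d\gamma$. In both cases put

$$A(v)=\int_0^1V(v/w)\,dw,\qquad B(v)=\int_0^1V(vw)\,w^{\beta-1}dw,\qquad J=(1-x)A+xB .$$

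**Lemma C.1.** *We have $V(1/v)=v^{\beta-1}V(v)$, and $\sigma_\Lambda$ has density $f=\frac{1+\beta}2x^{\beta-1}J$.*

*Proof.* We first show that

$$\int_0^\infty v^{\beta-1}V(v)(1+\lambda v)^{-1-\beta}dv=G(\lambda). \tag{14}$$

For $\beta=0$ the left side is $\int_0^1\lambda^{-\gamma}d\gamma=G(\lambda)$.

For $\beta>0$, the function $\Phi(\lambda)=\lambda^{\beta-1}(\lambda-1)/(\lambda^\beta-1)$ is holomorphic off $(-\infty,0]$. It tends to 1 at infinity, is $O(|\lambda|^{\beta-1})$ at 0, and satisfies $\operatorname{Im}\Phi(-1/u+i0)=-\pi T(u)$. Cauchy's formula gives

$$\Phi(\lambda)=\int\frac{\zeta(du)}{1+\lambda u},\qquad\zeta=\delta_0+T(u)\frac{du}u .$$

Now (14) follows from

$$v^{\beta-1}V(v)=\beta^2\int_{[0,v)}(v-u)^{\beta-1}\zeta(du),\qquad\int_u^\infty\frac{(v-u)^{\beta-1}}{(1+\lambda v)^{1+\beta}}dv=\frac1{\beta\lambda^\beta(1+\lambda u)} .$$

Substituting $v\to1/v$ and using (14) gives

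$$\int_0^\infty V(1/v)(1+\lambda v)^{-1-\beta}dv=\lambda^{-1-\beta}G(1/\lambda)=G(\lambda).$$

Since $1+\lambda v=(1+v)(1-x+\lambda x)$, uniqueness of the transform proves the first claim.

By (13), the reflection of $\mu_\Lambda$ has transform $\lambda^{-2-\beta}G(1/\lambda)=G(\lambda)/\lambda$. As $v^\beta B(v)=\int_0^vw^{\beta-1}V(w)\,dw$, Fubini's theorem and (14) give

$$(1+\beta)\int_0^1\frac{x^\beta B(v)\,dx}{(1-x+\lambda x)^{2+\beta}}=(1+\beta)\int_0^\infty\frac{v^\beta B(v)\,dv}{(1+\lambda v)^{2+\beta}}=\frac{G(\lambda)}\lambda .$$

So the reflection of $\mu_\Lambda$ has density $(1+\beta)x^\beta B(v)$. By the first claim $B(1/v)=v^{\beta-1}A(v)$, so $\mu_\Lambda$ has density $(1+\beta)x^{\beta-1}(1-x)A(v)$. Averaging the two densities gives $f$. □

**Lemma C.2.** *Let $0<\beta<1$. The function $\chi=\dot T/T$ and all its derivatives in $\log u$ are bounded. Moreover, $\log V$ is convex in $\log v$, and $0\le\dot V/V\le1-\beta$.*

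*Proof.* We have

$$\chi(u)=\beta+\frac u{1+u}-\frac{\beta u^\beta}{u^\beta-e^{i\pi\beta}}-\frac{\beta u^\beta}{u^\beta-e^{-i\pi\beta}} .$$

This function is holomorphic off $(-\infty,0]$. It is bounded, because the poles at $u=-1$ cancel on each side of the cut. It equals $\beta+O(|u|^\beta)$ at 0 and tends to $1-\beta$ at infinity. On the upper side of the cut only the last term can be non-real, and $\operatorname{Im}\chi$ has the sign of $\sin2\pi\beta$, which is the sign of $1-2\beta$. Cauchy's formula applied to $(\chi(u)-\beta)/u$ therefore gives

$$\chi(u)=\beta+(1-2\beta)\int\frac u{u+\xi}\,\theta(d\xi) \tag{15}$$

for a probability measure θ on $(0,\infty)$. (For $\beta=1/2$ the function χ is constant and any θ will do.) This proves the first claim.

By (15), $T$ is increasing, and hence so is $V$. By Lemma C.1, $v^{\beta-1}V(v)$ is decreasing. These two facts give the bounds on $\dot V/V$.

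If $\beta\le1/2$, then χ is nondecreasing, so $T$ is log-convex in $\log u$. Positive mixtures preserve log-convexity, which settles this case.

Let $\beta>1/2$. Write $1/w=1+(1-w)/w$ in the integral for $\dot V$ and integrate the second term by parts. This gives

$$\dot V(v)=\beta^2\int_0^1(1-w)^{\beta-1}(\dot T+\beta T)(vw)\,dw,$$

and hence

$$\ddot V-(1-\beta)\dot V=\beta^2\int_0^1(1-w)^{\beta-1}\Big(T\,\big[\dot\chi+(\chi+\beta)(\chi-1+\beta)\big]\Big)(vw)\,dw .$$

By (15), $\chi+\beta\ge1$ and

$$-\dot\chi=(2\beta-1)\int\frac{u\xi}{(u+\xi)^2}\,\theta(d\xi)\le(2\beta-1)\int\frac\xi{u+\xi}\,\theta(d\xi)=\chi-1+\beta .$$

The bracket is therefore nonnegative, so $V\ddot V\ge(1-\beta)V\dot V\ge\dot V^2$. □

**Lemma C.3.** *The function $\log J$ is convex in $\log x$.*

*Proof.* First replace $V$ by a power $v^\gamma$, with $0\le\gamma\le1-\beta$ and $-\beta<\gamma<1$. Then $A=v^\gamma/(1-\gamma)$ and $B=v^\gamma/(\gamma+\beta)$, and $J$ becomes

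$$J_\gamma=\frac{x^\gamma}{1-\gamma}+\sum_{n\ge0}\frac{(\gamma)_n}{n!}\Big(\frac1{\gamma+\beta}-\frac1{n+1}\Big)x^{\gamma+n+1}.$$

All coefficients are nonnegative, so $J_\gamma$ is log-convex in $\log x$. When $\beta=0$, the function $J$ is a positive mixture of the $J_\gamma$, and the lemma follows.

Let $\beta>0$ and write $\mathcal D=x\partial_x=(1+v)\,v\partial_v$. We have $J=(A+vB)/(1+v)$, $\dot A=A-V$ and $\dot B=V-\beta B$. It follows that $\mathcal DJ=J-M$, where

$$M=(1-v)V+\beta vB,\qquad\mathcal DM=(1+v)\big[(1-v)\dot V-(1-\beta)v(V-\beta B)\big].$$

We must show that

$$\Theta:=J\,\mathcal D^2J-(\mathcal DJ)^2=J(M-\mathcal DM)-M^2\ge0 .$$

Fix $v$. By homogeneity we may assume $V(v)=1$, and we set $\gamma=\dot V(v)\in[0,1-\beta]$. Then Θ is a polynomial in the two numbers $A$ and $B$. Lemma C.2 gives $V(vw)\ge w^\gamma$ for all $w>0$, and $V(vw)\le1$ for $w\le1$. Thus

$$A\ge A_0:=\frac1{1-\gamma},\qquad\frac1{\gamma+\beta}\le B\le\frac1\beta .$$

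The polynomial $\Theta(A_0,\cdot)$ is concave, since the coefficient of $B^2$ is $-\beta v^3/(1+v)$. We check its sign at the two endpoints.

* At $B=1/(\gamma+\beta)$ it takes the value associated with a multiple of $J_\gamma$, which is nonnegative.
* At $B=1/\beta$ we have $M=1$ and $\mathcal DM=(1-v^2)\gamma\le\gamma$. Also $J\ge A_0$, because $1/\beta\ge A_0$. Hence $\Theta\ge A_0(1-\gamma)-1=0$.

So $\Theta(A_0,B)\ge0$ on the whole interval. This forces $M-\mathcal DM\ge0$, and that quantity does not involve $A$. Therefore Θ is nondecreasing in $A$, and $\Theta(A,B)\ge0$. □

*Proof of Theorem 2.3.* By Lemma C.1, $U(t)=(1+\beta)x^\beta J$ at $x=e^{-t}$. This is log-convex in $t$ by Lemma C.3.

Since $V$ is increasing, $A\ge V$. We have $V\ge\beta^2$ if $\beta>0$, and $V(v)\ge\pi^{-2}v^{1/2}$ for $v\le1$ if $\beta=0$. In both cases $f(0+)=\infty$, and by symmetry $U(0+)=\infty$.

It remains to prove (4). Consider positive functions $F$ whose $j$-th derivative in $\log v$ is bounded in absolute value by $C_jF$, for every $j$. This class is closed under products, and under dilations and positive mixtures with uniform constants. It contains the powers of $v$, $x$ and $1-x$, and it contains $T$ by Lemma C.2. It therefore contains $V$, $A$, $B$ and $x^\beta J$. Finally, $\log v=-\log(e^t-1)$ has $j$-th derivative $O(1+t^{-j})$ in $t$ for $j\ge1$, and the chain rule gives (4). □
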